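\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\feas}{\mathcal{C}}
\newcommand{\REV}{\textnormal{\textsc{Rev}}}
\newcommand{\SREV}{\textnormal{\textsc{SRev}}}
\newcommand{\BREV}{\textnormal{\textsc{BRev}}}
\newcommand{\TREV}{\textnormal{\textsc{TRev}}}
\newcommand{\FREV}{\textnormal{\textsc{FRev}}}
\newcommand{\BMREV}{\textnormal{\textsc{BMRev}}}
\newcommand{\HIGH}{\textnormal{HIGH}}

\begin{document}

\title{Nested Bundles Are a $\Theta(\sqrt d)$-Approximation to Buy-Many\\ Revenue for a Buyer with Independent Complements}
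\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model of Eden, Feldman, Friedler, Talgam-Cohen and Weinberg, in which a single buyer has independent values for the hyperedges of a hypergraph on the items, and every item lies in at most $d$ hyperedges. They showed that the better of selling separately and grand bundling is a $\Theta(d)$-approximation to the optimal revenue. Their lower bound uses a menu that the buyer could undercut by making two purchases. We ask what complements cost when the benchmark is the optimal \emph{buy-many} revenue, so that the buyer may make as many purchases as she likes.

The better of selling separately and bundling still loses a factor $\Theta(d)$. A different simple mechanism does quadratically better: a single chain of nested bundles, or \emph{tiers}, is an $O(\sqrt d)$-approximation, and this is tight. If hyperedges have at most $k$ items, the two worst-case ratios are $\Theta(\min\{d,\log 2k\})$ and $\Theta(\min\{\sqrt d,\log 2k\})$. The benchmark may use lotteries, bought adaptively or not. We also show that on every instance of the model, tiers earn a constant fraction of the revenue of every item pricing, partition mechanism and two-part tariff, so none of these beats $\sqrt d$. The main tool is a randomized rounding of subadditive prices on a bounded-degree hypergraph to a chain.
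\end{abstract}

\section{Introduction}\label{sec:intro}

A seller has $m$ items and faces one buyer with a randomly drawn valuation. For $m=1$ a posted price maximizes revenue~\cite{Myerson}. For larger $m$ the optimal menu can be very complicated, and a long line of work asks how much is lost by using a simple one. If the buyer is additive, or even subadditive, over independent items, then the better of selling separately and selling the grand bundle loses only a constant factor~\cite{BILW,RW}.

Eden, Feldman, Friedler, Talgam-Cohen and Weinberg~\cite{EFFTW} brought complements into this theory. Their buyer has independent values for a family of activities, and each activity needs a set of items, called a hyperedge. If every item lies in at most $d$ hyperedges, the same two mechanisms lose a factor $O(d)$, and this bound is tight.

\paragraph{Buyers Who Buy Many Times.}
In the tight example of~\cite{EFFTW} the hyperedges form a $d$-regular graph, and the good menu sells its edges at exponentially increasing prices. This works only if the buyer is held to one purchase. Otherwise she assembles an expensive edge from the cheapest edges at its two endpoints. A seller who cannot stop her should be compared with the optimal \emph{buy-many} revenue~\cite{BCKW,CTT}, which is the best revenue from a menu that the buyer may use repeatedly. This suggests the following question.
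\begin{quote}
\emph{How does the loss from simplicity grow with the degree of complementarity when the buyer can buy many times, and which simple mechanism should the seller use?}
\end{quote}
The best bound we know from earlier work is $O(\min\{d,\log m\})$, which combines~\cite{EFFTW} with a theorem of Chawla, Teng and Tzamos~\cite{CTT}.

\paragraph{Main Result.}
A \emph{tiered pricing} offers a chain of bundles $B_1\subset B_2\subset\cdots$ at increasing prices, like the basic, standard and premium editions of a product. Equivalently, each item has a price, and a set costs the \emph{maximum} of its items' prices. Our main result (Theorems~\ref{thm:main} and~\ref{thm:lower}) is that, in the model of~\cite{EFFTW}, tiered pricing is an $O(\sqrt d)$-approximation to the optimal buy-many revenue, and that this is tight. It holds for any number of items, and with the substitutability constraints that the model allows.

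The change of mechanism is necessary. On some instances tiers earn $\Omega(d)$ times as much as the better of selling separately and bundling (Proposition~\ref{prop:tree}). In the other direction, on every instance of the model tiers earn a constant fraction of the revenue of every \emph{fee schedule} (Theorem~\ref{thm:fees}). A fee schedule attaches fees to arbitrary groups of items, and charges each fee once if the buyer takes anything from its group. Item pricing, grand bundling, partition mechanisms and two-part tariffs are all of this form, so the $\Omega(\sqrt d)$ lower bound applies to all of them.

The change of benchmark is also necessary: on some instances \emph{every} buy-many menu loses a factor $\Omega(d)$ against the unrestricted optimum (Corollary~\ref{cor:unrestricted}). Table~\ref{tab:results} summarizes the results and adds the dependence on the size $k$ of the largest hyperedge. It shows that the $\sqrt d$ bound is the relevant one when hyperedges can be large. For small hyperedges, all these mechanisms have ratio $\Theta(\log 2k)$ against the buy-many optimum.

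\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & unrestricted optimum & buy-many optimum\\ \hline
better of separate sale and bundling & $\Theta(d)$ \cite{EFFTW} & $\Theta(\min\{d,\log 2k\})$\\
tiered pricing & $\Theta(d)$ & $\Theta(\min\{\sqrt d,\log 2k\})$\\
best fee schedule & $\Theta(d)$ & $\Theta(\min\{\sqrt d,\log 2k\})$
\end{tabular}
\caption{Worst-case approximation ratios for one buyer with independent hyperedge values, degree at most $d$, and hyperedges of size at most $k$, where $k\ge2$.}
\label{tab:results}
\end{table}

\paragraph{Our Techniques.}
The duality benchmark of~\cite{EFFTW} bounds the unrestricted optimum, so it is too large for our purpose. We instead extract from a buy-many menu an \emph{effective price} for each hyperedge. These prices are nearly subadditive. Up to terms that grand bundling covers, the menu's revenue is controlled by the effective price of the buyer's favorite hyperedge. It then suffices to find a random chain that charges each hyperedge about its effective price with probability $\Omega(1/\sqrt d)$.

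This rounding problem is the core of the paper (Section~\ref{sec:rounding}). We group hyperedges into levels by price, sample some of them, and let each tier be the union of the sampled hyperedges up to some level. A sampled hyperedge $T$ is priced correctly if one of its items escapes all sampled hyperedges of lower levels. The degree bound alone guarantees this at sampling rate about $1/d$. We sample in two stages: each \emph{level} survives with probability about $1/\Delta$, and then each \emph{hyperedge} with probability $1/2$. A given item now escapes with probability roughly $2^{-d/\Delta}$, which is tiny. However, subadditivity says that $T$ has no small cover by much cheaper hyperedges, and this supplies $2^{\Omega(\Delta)}/d$ items that try to escape independently. The two exponents balance at $\Delta\approx\sqrt d$.

The lower bound overlays $d$ random partitions of the items, with $\sqrt d$ partitions on each of $\sqrt d$ price levels. The more expensive partitions are made finer. As a result, a chain that prices a few levels' worth of cheap cells correctly has too few items left to serve the expensive ones.

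\subsection{Related Work}

\paragraph{Buyers with Complements.}
We take the model from~\cite{EFFTW}, together with their bound on the value of the non-favorite hyperedges, which builds on~\cite{LY,RW,CDW}. Their partitioning algorithm gives each hyperedge an item that lies in no other hyperedge of its class. Our rounding asks only for an item that lies in no sampled hyperedge of a lower level. Cai, Devanur, Goldner and McAfee~\cite{CDGM} study a different, proportional model of complements, and obtain a ratio linear in the smaller of its degree and rank parameters.

\paragraph{Buy-Many Mechanisms.}
Briest, Chawla, Kleinberg and Weinberg~\cite{BCKW} introduced the buy-many model for a unit-demand buyer. Chawla, Teng and Tzamos~\cite{CTT} proved that item pricing is an $O(\log m)$-approximation for arbitrary distributions over monotone valuations, and that no class of mechanisms with short descriptions does better in that generality. Our effective prices extend their per-item prices to hyperedges, and Proposition~\ref{prop:rank} adapts their random scaling. Later work treats ordered items~\cite{CRTT} and a bounded number of purchases~\cite{AKLS}.

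\paragraph{Pricing for Single-Minded Buyers.}
Chawla, Deep, Koutris and Teng~\cite{CDKT} compare item and bundle prices with subadditive prices on a hypergraph. They note that in data markets the degree is usually much smaller than the hyperedge size. Our tree example (Proposition~\ref{prop:tree}) is a variant of their laminar example. Cheung and Swamy~\cite{CS} give a guarantee for item pricing that is logarithmic in the number of \emph{buyers} who want an item. This gives no bound in terms of $d$, since our hyperedges have arbitrary probabilities. Random sampling~\cite{BB} and separation of price scales~\cite{BK} are standard tools in this area. What is new here is the use of subadditivity to sample at a rate far above $1/d$.

\paragraph{Nested Bundles.}
Bergemann, Bonatti, Haupt and Smolin~\cite{BBHS} and Yang~\cite{Yang} give conditions, based on an ordering of the buyer's types, under which a nested menu is exactly optimal. We assume no such ordering and prove approximation guarantees.

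\subsection{Discussion and Future Work}
Our results compare revenues, and we have not optimized the constants. The rounding is efficient once the effective prices are known, but we do not give an efficient way to find the effective prices of a near-optimal menu. It would be interesting to know what is achievable in polynomial time. A second question is whether menus whose bundles form a laminar family can improve on $\sqrt d$. Such menus need not be fee schedules, so our lower bound does not cover them.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Valuations and Distributions.}
We use the model of~\cite{EFFTW}. There is a set $M$ of $m$ items, a nonempty family $E$ of nonempty subsets of $M$ called \emph{hyperedges}, and a downward-closed family $\feas\subseteq2^M$ with $E\subseteq\feas$. The weights $w(T)\ge0$, for $T\in E$, are independent random variables with finite support. The buyer's valuation is
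\[
v(S)=\max_{S'\subseteq S,\ S'\in\feas}\ \sum_{T\in E,\ T\subseteq S'}w(T).
\]
We call these data an \emph{instance}. It has \emph{degree at most $d$} if each item lies in at most $d$ hyperedges, and \emph{rank at most $k$} if each hyperedge has at most $k$ items. We write $\log$ for the base-two logarithm and put
\[
\mu=\min\{\sqrt d,\ \log 2k\}\ \ge 1 .
\]

Let $Y_T$ be the value of $M$ after $w(T)$ is replaced by zero. Then $Y_T$ is independent of $w(T)$, and $w(T')\le Y_T\le v(M)$ for every hyperedge $T'\neq T$. For all $S\subseteq M$,
\begin{equation}\label{eq:sandwich}
w(T)\,\ind[T\subseteq S]\ \le\ v(S)\ \le\ w(T)\,\ind[T\subseteq S]+Y_T .
\end{equation}
The \emph{favorite} hyperedge $A$ is the one of largest weight, with ties broken in a fixed order.

\paragraph{Buy-Many Menus.}
A \emph{menu} is a set of options, each consisting of a lottery over subsets of $M$ and a nonnegative price. $\REV$ is the optimal revenue when the buyer may purchase at most one option.

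In the buy-many model she follows a \emph{plan} $\sigma$. A non-adaptive plan is a finite list of options, with repetitions allowed. An adaptive plan chooses each purchase after seeing the earlier outcomes, and stops almost surely. All lotteries are drawn independently. The buyer receives the union $X_\sigma$ of the outcomes, and $c(\sigma)$ is her expected total payment. She follows a plan that maximizes $\E[v(X_\sigma)]-c(\sigma)$. We consider menus for which every type has an optimal plan, and let the seller choose among optimal plans. $\BMREV$ is the supremum of the expected payment over such menus.

All our results hold for both kinds of plans. The upper bounds use only that the empty plan is available and that finitely many plans can be run independently, one after another. In particular they apply to the Sybil-proof mechanisms of~\cite{CTT}, for which a single purchase is always optimal.

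\paragraph{Simple Mechanisms.}
A \emph{pricing} is a monotone function $t:2^M\to[0,\infty]$ with $t(\emptyset)=0$. The buyer takes a set that maximizes $v(S)-t(S)$, with ties broken in the seller's favor, and $\REV(t)$ is her expected payment. We use four classes of pricings, given here for $S\neq\emptyset$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|c}
class & price $t(S)$ & supremum of $\REV(t)$\\ \hline
grand bundling & a constant $z$ & $\BREV$\\
item pricing & $\sum_{i\in S}y_i$ & $\SREV$\\
tiered pricing & $\max_{i\in S}y_i$ & $\TREV$\\
fee schedule & $\sum_{B\subseteq M}\pi_B\,\ind[S\cap B\ne\emptyset]$ & $\FREV$
\end{tabular}
\end{center}
All parameters are nonnegative. The tiers of a tiered pricing are the nested sets $\{i:y_i\le z\}$, sold at price $z$. We allow $y_i=\infty$; since values are bounded, a large finite number has the same effect.

Fee schedules are the weighted coverage functions, and they include the other three classes. For tiers, charge the increment between two consecutive tier prices on the set of items outside the lower tier. Fees on disjoint groups give the partition mechanisms, and fees on $M$ and on singletons give the two-part tariffs. Under a subadditive pricing, such as a fee schedule, a single purchase is always an optimal plan. Hence
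\[
\BREV\le\TREV,\qquad \max\{\SREV,\TREV\}\le\FREV\le\BMREV\le\REV .
\]
We often use that $z\Pr[v(M)\ge z]\le\BREV$ for every $z\geq 0$.

\paragraph{Known Bounds.}
We use three results of Eden et al.

\begin{theorem}[{\cite[Section 5, Theorem 3.2, Section 6]{EFFTW}}]\label{thm:known}
\leavevmode
\begin{enumerate}
\item Every instance satisfies $\E[Y_A]\le12\,\BREV$.
\item Every instance of degree at most $d$ satisfies $\REV\le(4d+16)\max\{\SREV,\BREV\}$.
\item For every $d$, some instance of degree $d$ and rank $2$ has $\REV\geq\Omega(d)\cdot\max\{\SREV,\BREV\}$.
\end{enumerate}
\end{theorem}

The quantity $\E[Y_A]$ is called NON-FAVORITE in~\cite{EFFTW}. Part~2 is proved there with a lower bound $\SREV^*$ in place of $\SREV$. Our $\Theta(\sqrt d)$ result needs only part~1, and Appendix~\ref{app:nonfav} includes a short proof of it for completeness.

\section{Our Buy-Many Benchmark and Main Theorem Statement}\label{sec:benchmark}

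Fix a menu. The \emph{effective price} of a nonempty set $S$ is
\[
\rho(S)=\inf\left\{\frac{c(\sigma)}{\Pr[S\subseteq X_\sigma]}\ :\ \sigma\text{ is a plan with }\Pr[S\subseteq X_\sigma]>0\right\}\in[0,\infty].
\]
The function $\rho$ is monotone. Repeated purchases make it nearly subadditive.

\begin{lemma}\label{lem:repeat}
\leavevmode
\begin{enumerate}
\item If $\rho(S)<b<\infty$ and $\tau>0$, then some plan costs at most $(\tau+1)b$ and obtains all of $S$ with probability at least $1-e^{-\tau}$.
\item If $S\subseteq S_1\cup\dots\cup S_s$, then $\rho(S)\le4s^2\max_j\rho(S_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, take a plan that obtains $S$ with probability $x>0$ and costs at most $xb$. Run it $\lceil\tau/x\rceil$ times. The cost is at most $(\tau+x)b$, and the failure probability is at most $(1-x)^{\tau/x}\le e^{-\tau}$.

For part 2, let $b>\max_j\rho(S_j)$ be finite, and apply part 1 to each $S_j$ with $\tau=\ln 2s$. Together these plans obtain $S$ with probability at least $1/2$. They cost at most $s(1+\ln2s)b\le2s^2b$. So $\rho(S)\le4s^2b$.
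\end{proof}

\begin{definition}\label{def:list}
A \emph{price list} $p$ assigns a number $p_T\in(0,\infty)$ to each hyperedge in some family $E_p\subseteq E$. It is \emph{weakly subadditive} if $p_T\le4s^2\max_jp_{T_j}$ whenever $T,T_1,\dots,T_s\in E_p$ and $T\subseteq T_1\cup\dots\cup T_s$. We put
\[
\HIGH(p)=\sum_{T\in E_p:\ p_T\ge4\BREV}p_T\Pr[w(T)\ge p_T].
\]
The \emph{effective price list} of a menu is the restriction of $\rho$ to $\{T\in E:0<\rho(T)<\infty\}$.
\end{definition}

By Lemma~\ref{lem:repeat}, an effective price list and all its positive multiples are weakly subadditive. Our benchmark is the following.

\begin{proposition}\label{prop:benchmark}
The buy-many revenue of a menu with effective price list $p$ is at most
\[
72\,\BREV+12\sup_{\lambda>0}\HIGH(\lambda p).
\]
\end{proposition}
\begin{proof}
Fix a type, and write $w=w(A)$, $Y=Y_A$ and $\rho=\rho(A)$. Suppose her optimal plan costs $c$, gives utility $u$, and obtains all of $A$ with probability $x$. By~\eqref{eq:sandwich},
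\begin{equation}\label{eq:utility}
0\le u\le wx+Y-c .
\end{equation}
If $\rho<\infty$, then Lemma~\ref{lem:repeat} with $b\downarrow\rho$ gives $u\ge w(1-e^{-\tau})-(\tau+1)\rho$. Together with~\eqref{eq:utility} this yields
\begin{equation}\label{eq:deviation}
c\le Y+we^{-\tau}+(\tau+1)\rho\qquad\text{for all }\tau>0 .
\end{equation}

If $\rho=\infty$, then $x=0$, and~\eqref{eq:utility} gives $c\le Y$. If $\rho=0$, then letting $\tau\to\infty$ in~\eqref{eq:deviation} gives $c\le Y$. Otherwise $A\in E_p$. Put $\lambda_j=2^{j-1}$, and let $J$ be the number of integers $j\ge0$ with $w\ge\lambda_j\rho$, so that $w<2^{J-1}\rho$.
\begin{itemize}
\item If $J=0$, then $wx\le\rho x/2\le c/2$ by the definition of $\rho$. So~\eqref{eq:utility} gives $c\le2Y$.
\item If $J\ge1$, then~\eqref{eq:deviation} with $\tau=J$ gives $c\le Y+(J+\frac32)\rho\le Y+3J\rho$.
\end{itemize}
Since $6\cdot2^{-j}\lambda_j=3$, in every case
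\[
c\ \le\ 2Y_A+6\sum_{j\ge0}2^{-j}\sum_{T\in E_p}\lambda_jp_T\,\ind[A=T,\ w(T)\ge\lambda_jp_T].
\]
The inner sum has at most one nonzero term. Splitting it according to whether $\lambda_jp_T<4\BREV$ shows that its expectation is at most $4\BREV+\HIGH(\lambda_jp)$. Taking expectations and using $\E[Y_A]\le12\BREV$ completes the proof.
\end{proof}

Section~\ref{sec:high} bounds $\HIGH$ by the revenue of tiers, which gives our main theorem.

\begin{theorem}\label{thm:main}
Every instance of degree at most $d$ and rank at most $k$ satisfies
\[
\BMREV\ \le\ 72\,\BREV+12288\,\mu\,\TREV\ =\ O\big(\min\{\sqrt d,\log 2k\}\big)\cdot\TREV .
\]
\end{theorem}

\section{Bounding HIGH}\label{sec:high}

\begin{proposition}\label{prop:high}
In an instance of degree at most $d$ and rank at most $k$, every weakly subadditive price list $p$ satisfies $\HIGH(p)\le1024\,\mu\,\TREV$.
\end{proposition}

We first reduce this to a statement about prices alone. Say that a pricing $t$ \emph{matches} $p$ on a hyperedge $T\in E_p$ if
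\[
p_T/4\ \le\ t(T)\ \le\ p_T/2 .
\]
The next proof follows the idea of~\cite[Lemma 4.4]{EFFTW}: at prices well above $\BREV$, the other hyperedges rarely distract the buyer.

\begin{lemma}\label{lem:match}
Let $\mathcal P$ be a class of pricings, and let $p$ be a price list. Suppose that some random member of $\mathcal P$ matches $p$ on each $T\in E_p$ with probability at least $\gamma>0$. Then $\HIGH(p)\le\frac8\gamma\sup_{t\in\mathcal P}\REV(t)$.
\end{lemma}
\begin{proof}
Fix $t$, and let $G$ be the family of hyperedges $T$ with $p_T\ge4\BREV$ on which $t$ matches $p$. For $T\in G$, let $\mathcal E_T$ be the event that $w(T)\ge p_T$ and $Y_T<p_T/2$. We have
\[
\Pr[Y_T\ge p_T/2]\le\Pr[v(M)\ge p_T/2]\le2\BREV/p_T\le1/2 .
\]
By independence, $\Pr[\mathcal E_T]\ge\frac12\Pr[w(T)\ge p_T]$. On $\mathcal E_T$ the weight $w(T)$ exceeds $Y_T$, and hence every other weight. So these events are disjoint.

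On $\mathcal E_T$, buying $T$ gives utility at least $p_T/2$. By~\eqref{eq:sandwich}, any set that does not contain $T$ gives at most $Y_T<p_T/2$. So the buyer takes a superset of $T$ and pays at least $t(T)\geq p_T/4$. Therefore
\[
\REV(t)\ge\frac18\sum_{T\in G}p_T\Pr[w(T)\ge p_T].
\]
Over the random choice of $t$, the right side has expectation at least $\frac\gamma8\HIGH(p)$.
\end{proof}

If $t$ matches $p$ on $T$, then $\lambda t$ matches $\lambda p$ on $T$. Together with Proposition~\ref{prop:benchmark} this gives the following, which we use in Section~\ref{sec:compare}.

\begin{corollary}\label{cor:match}
Let $\mathcal P$ be a class of pricings that is closed under positive scaling, and let $p$ be the effective price list of a menu. If some random member of $\mathcal P$ matches $p$ on each $T\in E_p$ with probability at least $\gamma>0$, then the menu's buy-many revenue is at most $72\,\BREV+\frac{96}\gamma\sup_{t\in\mathcal P}\REV(t)$.
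\end{corollary}

\subsection{Rounding Subadditive Prices to Tiers}\label{sec:rounding}

The rounding procedure is in Figure~\ref{fig:alg}. It uses the price list but not the distribution of the weights.

\begin{figure}[H]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textsc{Build-Tiers}\\
\textbf{Input:} A price list $p$ on a hypergraph of degree at most $d$ and rank at most $k$.\\
\textbf{Output:} A random tiered pricing $t$.
\begin{enumerate}
\item Set $\Delta=\lceil7\mu\rceil$. Give each $T\in E_p$ the \emph{level} $\ell(T)=\lfloor\log p_T\rfloor$.
\item \emph{Activate} each level independently with probability $1/(4\Delta)$.
\item \emph{Mark} each $T\in E_p$ independently with probability $1/2$. Let $H$ be the family of marked hyperedges on active levels.
\item Set $y_i=\min\{2^{\ell(T)-1}:i\in T\in H\}$, or $y_i=\infty$ if there is no such $T$.
\item Return $t(S)=\max_{i\in S}y_i$.
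\end{enumerate}
\end{minipage}}
\caption{Rounding a price list to a chain of bundles.}
\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:rounding}
If $p$ is weakly subadditive, then the output of \textsc{Build-Tiers} matches $p$ on each $T\in E_p$ with probability at least $1/(128\mu)$.
\end{theorem}
\begin{proof}
Fix $T\in E_p$ and let $\ell=\ell(T)$. Say that an item of $T$ \emph{escapes} if it lies in no member of $H$ of level less than $\ell$. If $T\in H$ and some item of $T$ escapes, then $t(T)=2^{\ell-1}\in(p_T/4,p_T/2]$. The event $T\in H$ has probability $1/(8\Delta)$ and is independent of all choices on lower levels. Since $\Delta\le8\mu$, it suffices to show that some item escapes with probability at least $1/2$.

Call $T'\in E_p$ \emph{near} if $\ell-\Delta\le\ell(T')<\ell$, and \emph{far} if $\ell(T')<\ell-\Delta$. By a union bound over $\Delta$ levels, $H$ contains no near hyperedge with probability at least $3/4$. This event is independent of the choices on far levels. So it is enough to prove that
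\begin{equation}\label{eq:far}
\Pr[\text{some item of $T$ lies in no far member of $H$}]\ \ge\ 2/3 .
\end{equation}
For $i\in T$, let $F_i$ be the family of far hyperedges that contain $i$, so $|F_i|\le d$. If some $F_i$ is empty, then~\eqref{eq:far} is trivial. Assume that none is empty.

\emph{Step 1: covers by far hyperedges are large.} A far hyperedge has price less than $2^{\ell-\Delta}\le2^{-\Delta}p_T$. If $s$ far hyperedges cover $T$, then weak subadditivity gives $p_T\le4s^22^{-\Delta}p_T$, that is,
\begin{equation}\label{eq:cover}
s\ \ge\ 2^{\Delta/2-1}.
\end{equation}
Choosing one member of each $F_i$ gives a cover with $s\le k$. Hence $7\mu\le\Delta\le2\log2k$. This rules out $\mu=\log 2k$, so $\mu=\sqrt d$ and $\Delta\ge7\sqrt d$.

\emph{Step 2: many items have disjoint families.} Let $I\subseteq T$ be a maximal set of items whose families $F_i$ are pairwise disjoint. By maximality, for every $i'\in T$ the family $F_{i'}$ has a member in $\bigcup_{i\in I}F_i$. So these at most $d|I|$ far hyperedges cover $T$, and~\eqref{eq:cover} gives
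\[
|I|\ \ge\ 2^{\Delta/2-1}/d .
\]

\emph{Step 3: one of these items avoids the far members of $H$.} For $i\in I$, let $Z_i$ be the number of members of $F_i$ on active levels, and let $\bar Z$ be the average of the $Z_i$ over $I$. Then $\E[\bar Z]\le d/(4\Delta)$. By Markov's inequality, with probability at least $3/4$,
\[
\bar Z\le d/\Delta\le\sqrt d/7 .
\]
Fix a choice of active levels for which this holds. Item $i\in I$ lies in no far member of $H$ exactly when its $Z_i$ hyperedges are all unmarked, which has probability $2^{-Z_i}$. These events are independent, because the families $F_i$ are disjoint. By convexity, the probability that none of them occurs is
\[
\prod_{i\in I}(1-2^{-Z_i})\ \le\ \exp\Big(-\sum_{i\in I}2^{-Z_i}\Big)\ \le\ \exp\big(-|I|\,2^{-\bar Z}\big).
\]
We have $\log d=\frac{2}{\ln2}\ln\sqrt d\le3(\sqrt d-1)$, and so
\[
\log\big(|I|\,2^{-\bar Z}\big)\ \ge\ \tfrac72\sqrt d-1-3(\sqrt d-1)-\tfrac17\sqrt d\ \ge\ 2 .
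\]
The probability in~\eqref{eq:far} is therefore at least $\frac34(1-e^{-4})>\frac23$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high} and Theorem~\ref{thm:main}]
Theorem~\ref{thm:rounding} and Lemma~\ref{lem:match} give the proposition. For the theorem, apply it to each list $\lambda p$ in Proposition~\ref{prop:benchmark}, and recall that $\BREV\le\TREV$.
\end{proof}

\section{Comparing Simple Mechanisms}\label{sec:compare}

We now show that a seller who uses tiers loses at most a constant factor against any fee schedule, whatever the hypergraph.

\begin{theorem}\label{thm:fees}
Every instance satisfies $\FREV\le456\,\TREV$. In particular, $\SREV\le456\,\TREV$.
\end{theorem}

The proof turns a sum into a maximum by using the minimum of independent exponential variables, as in Cohen's size-estimation sketches~\cite{Cohen}.

\begin{proof}
Let $q$ be a fee schedule with fees $\pi_B$, viewed as a menu. It is monotone and subadditive, so any plan pays at least $q(T)$ whenever it obtains $T$. Hence $\rho(T)=q(T)$.

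For each group $B$ with $\pi_B>0$, draw an independent exponential variable $\xi_B$ of rate $1$. Let $t$ be the tiered pricing with
\[
y_i=\frac{\ln2}2\cdot\max_{B\ni i}\frac{\pi_B}{\xi_B},
\]
where an empty maximum is zero. Suppose $q(T)>0$. The minimum of $\xi_B/\pi_B$ over the groups that meet $T$ is exponential of rate $q(T)$. So $t(T)$ is distributed as $q(T)\ln2/(2\xi)$, where $\xi$ is exponential of rate $1$. This lies in $[q(T)/4,q(T)/2]$ exactly when $\ln2\le\xi\le2\ln2$, which has probability $1/4$. Corollary~\ref{cor:match} gives $\REV(q)\le72\,\BREV+384\,\TREV\le456\,\TREV$.
\end{proof}

When hyperedges are small, selling separately or bundling already does well. The proof is the random scaling of~\cite{BCKW,CTT}, applied to one hyperedge at a time.

\begin{proposition}\label{prop:rank}
Every instance of rank at most $k$ satisfies
\[
\BMREV\le72\,\BREV+384\log(2k)\,\SREV .
\]
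\end{proposition}
\begin{proof}
Fix a menu with effective price list $p$. Put $y_i=\rho(\{i\})$ if this is finite and $y_i=0$ otherwise, and write $y(T)=\sum_{i\in T}y_i$. For $T\in E_p$, monotonicity of $\rho$ and Lemma~\ref{lem:repeat} give
\[
p_T/(4k^2)\le y(T)\le k\,p_T .
\]
So there is a power of two $\theta\in[1/(4k),2k^2]$ with $p_T/4\le\theta y(T)\le p_T/2$. The interval $[1/(4k),2k^2]$ contains at most $3\log(2k)+1\le4\log2k$ powers of two. Choose $\theta$ uniformly among them, and apply Corollary~\ref{cor:match} to the item pricing $\theta y$.
\end{proof}

This also determines how much revenue a seller can lose by allowing repeated purchases.

\begin{corollary}\label{cor:unrestricted}
Over instances of degree at most $d$, the worst-case values of $\REV/\BMREV$, $\REV/\FREV$ and $\REV/\TREV$ are all $\Theta(d)$. The lower bounds hold already for rank $2$.
\end{corollary}
\begin{proof}
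Recall that $\TREV\le\FREV\le\BMREV$. Part 2 of Theorem~\ref{thm:known} and Theorem~\ref{thm:fees} give $\REV\leq O(d)\cdot\TREV$. On the instance in part 3, Proposition~\ref{prop:rank} gives $\BMREV=O(\max\{\SREV,\BREV\})=O(\REV/d)$.
\end{proof}

\begin{remark}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:fees} and Proposition~\ref{prop:rank} use independence of the weights only to bound $\E[Y_A]$ and $\Pr[\mathcal E_T]$. Suppose instead that at most one weight is nonzero in every realization. Then $Y_A=0$ and $\Pr[\mathcal E_T]=\Pr[w(T)\ge p_T]$. So these three results also hold for every finitely supported distribution over single-minded buyers whose desired sets belong to $E$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We show that Theorem~\ref{thm:main} is tight for all $d$ and $k$, and that tiers cannot be replaced in it by the better of selling separately and bundling. Both constructions have $\feas=2^M$.

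\begin{theorem}\label{thm:lower}
For every integer $L\ge2$ there is an instance of degree $L^2$ on $2^{10L}$ items with $\BMREV\ge\frac L{23}\TREV>0$. Consequently, over instances of degree at most $d$ and rank at most $k$, the worst-case values of $\BMREV/\TREV$ and $\BMREV/\FREV$ are $\Theta(\min\{\sqrt d,\log2k\})$.
\end{theorem}

\begin{proposition}\label{prop:tree}
For every integer $L\ge1$ there is an instance of degree $L$ on $4^{L-1}$ items with $\TREV\ge\frac L3\max\{\SREV,\BREV\}>0$. Consequently, over instances of degree at most $d$ and rank at most $k$, the worst-case value of $\BMREV/\max\{\SREV,\BREV\}$ is $\Theta(\min\{d,\log2k\})$.
\end{proposition}

Both instances come from a hypergraph $E$ in which each hyperedge has a value $p_T>0$ and a \emph{mass} $a_T>0$. Write $a(G)=\sum_{T\in G}a_T$. For small $\varepsilon>0$, let $D_\varepsilon$ be the instance in which, independently, $w(T)=p_T$ with probability $\varepsilon a_T/p_T$ and $w(T)=0$ otherwise. For a pricing $t$, put
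\[
R(t)=\sum_{T\in E:\ t(T)\le p_T}a_T\,\frac{t(T)}{p_T}.
\]

\begin{lemma}\label{lem:rare}
Fix $E$, $p$ and $a$. In $D_\varepsilon$ we have $\REV(t)=\varepsilon R(t)+O(\varepsilon^2)$ as $\varepsilon\to0$, uniformly over all pricings $t$. If, for each $T\in E$, every cover of $T$ by hyperedges has total value at least $p_T$, then $\BMREV\ge\varepsilon\,a(E)-O(\varepsilon^2)$.
\end{lemma}
\begin{proof}
The buyer never pays more than $\sum_Tp_T$, and she pays nothing if all weights are zero. Two or more weights are nonzero with probability $O(\varepsilon^2)$. With probability $\varepsilon a_T/p_T-O(\varepsilon^2)$, only $w(T)$ is nonzero. In that case she pays $t(T)$ if $t(T)\le p_T$, and nothing otherwise. This proves the first claim.

For the second, let $t^*(S)$ be the least total value of a cover of $S$ by hyperedges. This pricing is subadditive, so $\BMREV\ge\REV(t^*)$. By hypothesis $t^*(T)=p_T$ for all $T\in E$, so $R(t^*)=a(E)$.
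\end{proof}

\paragraph{Overlaid Partitions.}
Let $L\ge2$, $m=2^{10L}$, and $N_j=2^{L+1+j}$ for $j=1,\dots,L$. For each \emph{level} $j$ we take $L$ partitions of $M$, each into $N_j$ labeled cells. The hyperedges are the cells of these $L^2$ partitions, so the degree is $L^2$. A cell $T$ on level $j$ has
\[
p_T=2^j,\qquad a_T=\frac1{LN_j}.
\]
Each level has mass $1$, and $a(E)=L$.

\begin{lemma}\label{lem:partitions}
The partitions can be chosen so that the following hold.
\begin{enumerate}
\item Any two different cells $T,T'$ satisfy $|T\cap T'|<2^{-L}|T|$. In particular, the cells are distinct nonempty sets.
\item For every $j$, if $G$ is a family of cells on levels at most $j$ and $a(G)\ge9$, then fewer than $N_j$ items lie outside $\bigcup G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let each item choose a uniformly random cell in each partition, all independently. We show that each property fails with probability less than $1/2$.

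We have $N_j\le2^{3L}$, and there are fewer than $L\,2^{2L+2}\le2^{4L}$ cells. Take two cells from different partitions, on levels $j$ and $j'$. The size of their intersection is binomial with mean $m/(N_jN_{j'})\ge2^{4L}$. By the Chernoff bound and a union bound, every such size lies between $\frac12$ and $\frac32$ times its mean, except with probability at most $2^{8L}\exp(-2^{4L}/12)<1/2$. Suppose this holds, and let $T$ be on level $j$. Summing over the cells of another partition gives $|T|\ge m/(2N_j)$. So for $T'$ in a different partition, on level $j'$,
\[
|T\cap T'|\le\frac{3m}{2N_jN_{j'}}\le\frac{3|T|}{N_{j'}}<2^{-L}|T| .
\]
Cells of the same partition are disjoint. This gives property 1.

For property 2, fix $j$ and a family $G$ of cell labels on levels at most $j$, with $a(G)\ge9$. For a partition $P$, let $g_P$ be the fraction of its cells that belong to $G$. Then $\sum_Pg_P=L\,a(G)\ge9L$. Each item independently avoids $\bigcup G$ with probability $\prod_P(1-g_P)\le e^{-9L}$. So $N_j$ or more items avoid it with probability at most $(me^{-9L})^{N_j}$. There are fewer than $2LN_j$ cells on levels at most $j$, and hence at most $2^{2LN_j}$ choices of $G$. The total failure probability is at most
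\[
\sum_{j=1}^L\big(2^{2L}me^{-9L}\big)^{N_j}=\sum_{j=1}^L\big(2^{12}e^{-9}\big)^{LN_j}\le\sum_{j=1}^L(0.51)^{LN_j}<\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the partitions of Lemma~\ref{lem:partitions}. By property 1, a cover of a cell $T$ either includes $T$ or uses more than $2^L$ cells. Either way its total value is at least $p_T$. So Lemma~\ref{lem:rare} gives $\BMREV\ge\varepsilon L-O(\varepsilon^2)$.

Now let $t(S)=\max_{i\in S}y_i$ be any tiered pricing. For each integer $r\ge0$, put
\[
G_r=\{T\in E:\ 2^{-r-1}p_T<t(T)\le2^{-r}p_T\},
\]
so that $R(t)\le\sum_{r\ge0}2^{-r}a(G_r)$. We claim that $a(G_r)\le11$.

We may assume $a(G_r)\ge9$. Let $j$ be the least level such that the members of $G_r$ on levels at most $j$ have mass at least $9$, and call this subfamily $G$. Since each level has mass $1$, we have $a(G)\le10$. Every item of $\bigcup G$ has $y_i\le2^{j-r}$. A member $T$ of $G_r$ on a level $j'>j$ has $t(T)>2^{j'-r-1}\ge2^{j-r}$, so it contains an item outside $\bigcup G$. By property 2 there are fewer than $N_j$ such items, and each lies in $L$ cells of level $j'$. So the members of $G_r$ on level $j'$ have mass at most $N_j/N_{j'}=2^{j-j'}$. These masses sum to at most $1$ over $j'>j$, which proves the claim.

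Hence $R(t)\le22$ and $\TREV\le22\varepsilon+O(\varepsilon^2)$. Taking $\varepsilon$ small proves the first statement.

Given $d$ and $k$, let $L=\min\{\lfloor\sqrt d\rfloor,\lfloor\frac1{10}\log k\rfloor\}$. If $L\ge2$, the instance above has degree at most $d$ and rank at most $k$, and $L=\Omega(\mu)$. If $L<2$, then $\mu=O(1)$ and a single item gives the lower bound. Theorem~\ref{thm:fees} transfers the lower bound to $\FREV$, and Theorem~\ref{thm:main} gives both upper bounds.
\end{proof}

\paragraph{A Tree.}
The second construction is a laminar family, in the spirit of~\cite{CDKT}.

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
The items are the $m=4^{L-1}$ strings in $\{0,1,2,3\}^{L-1}$. For $j=1,\dots,L$, a hyperedge on level $j$ consists of the $4^{j-1}$ strings with a given prefix of length $L-j$. It has $p_T=2^j$ and $a_T=|T|/m$. The degree is $L$, and each level has mass $1$.

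A price $z$ on the grand bundle has $R=\sum_{j:\,2^j\ge z}z/2^j\le2$.

Next consider an item pricing $y$, and call $T$ \emph{affordable} if $y(T)\le p_T$. On level $j'$ we have $a_T/p_T=2^{j'-2}/m$. Let $U$ be a maximal affordable hyperedge, on level $j$. On each level $j'\le j$, the hyperedges inside $U$ partition $U$. So the hyperedges inside $U$ contribute to $R$ at most
\[
\sum_{j'\le j}\frac{2^{j'-2}}m\,y(U)\ \le\ \frac{2^{j-1}\cdot2^j}m\ =\ \frac{2|U|}m .
\]
The maximal affordable hyperedges are disjoint, so again $R\le2$.

Finally, consider the tiered pricing $t$ with $y_i=2^{1+h(i)}$, where $h(i)$ is the number of trailing zeros of the string $i$. Let $T$ be on level $j$, with a prefix that does not end in $0$. The largest value of $h$ on $T$ is $j-1$, so $t(T)=2^j=p_T$. Such hyperedges have mass at least $3/4$ on each level, so $R(t)\ge3L/4$. Lemma~\ref{lem:rare} with small $\varepsilon$ proves the first statement.

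For the second statement, the lower bound follows from $\BMREV\ge\TREV$ with $L=\min\{d,1+\lfloor\frac12\log k\rfloor\}$. The upper bound follows from Proposition~\ref{prop:rank} and part 2 of Theorem~\ref{thm:known}.
\end{proof}

\appendix

\section{Missing Proof from Section~\ref{sec:prelim}}\label{app:nonfav}

We prove part 1 of Theorem~\ref{thm:known}, which is due to~\cite{EFFTW}. We use their core--tail split and bound the core by a standard variance estimate.

\begin{proof}
Let $\beta=\BREV$. We may assume $\beta>0$, since otherwise $v$ is identically zero. Put $x_T=w(T)\ind[w(T)\le2\beta]$, and let $Z\le v(M)$ be the value of $M$ under the weights $x_T$. Then
\[
Y_A\le Z+\sum_{T\in E}w(T)\,\ind[w(T)>2\beta,\ T\ne A].
\]

If $T\ne A$, then $Y_T\ge w(T)$. Since $Y_T$ is independent of $w(T)$ and $z\Pr[Y_T\ge z]\le\beta$ for all $z$, the term for $T$ has expectation at most $\beta\Pr[w(T)>2\beta]$. Moreover,
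\[
1-\exp\Big(-\sum_T\Pr[w(T)>2\beta]\Big)\le\Pr[v(M)>2\beta]\le\frac12 .
\]
So the sum has expectation at most $\beta\ln2$.

Let $Z^{(T)}$ be $Z$ with $x_T$ replaced by zero, and let $S^*\in\feas$ attain $Z$. Then $0\le Z-Z^{(T)}\le x_T\ind[T\subseteq S^*]$. The Efron--Stein inequality~\cite[Theorem 3.1]{BLM} gives
\[
\operatorname{Var}(Z)\le\sum_T\E\big[(Z-Z^{(T)})^2\big]\le2\beta\,\E[Z].
\]
If $\E[Z]>0$, Chebyshev's inequality gives $\Pr[Z\ge\E[Z]/2]\ge1-8\beta/\E[Z]$. Pricing the grand bundle at $\E[Z]/2$ then shows that $\beta\ge\E[Z]/2-4\beta$. Hence $\E[Z]\le10\beta$, and $\E[Y_A]\le12\beta$.
\end{proof}

\end{document}
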